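# The price of estimating heterogeneity under multiple identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators obtained from several identifying functionals on one sample can be pooled with random-effects weights and given a sandwich standard error. We ask how much coverage the resulting interval can lose because the heterogeneity parameter is estimated, when all functionals are valid and their number and dependence are arbitrary. The loss need not vanish with the sample size. For the pairwise moment estimator it is nevertheless bounded: the squared studentized error is asymptotically dominated by $\chi^2_3$, so 2.80 standard errors always give 95% coverage. Up to absolute constants, its worst-case tail is that of a chi-squared law with $8/3$ degrees of freedom. Both facts follow from dimension-free inequalities for a Gaussian contrast chosen as an arbitrary function of a quadratic form. If heterogeneity is instead estimated by maximum marginal likelihood, the worst-case coverage is zero for every fixed critical value.

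## 1. Introduction

A causal effect can often be identified in several ways from the same data, through different control groups, adjustment sets or instruments. The resulting estimators are dependent and have unequal precisions. A convenient way to combine them comes from meta-analysis: estimate a heterogeneity variance, form random-effects weights as if the estimators were independent, and use a robust standard error (Hedges, 1983; DerSimonian and Laird, 1986; Hedges et al., 2010).

Our starting point is the version of this procedure developed by García Meixide and Ríos Insua (2026), hereafter GR. Given estimators $\widehat\psi_1,\dots,\widehat\psi_J$ of a target $\psi^*$, with variances $v_j$, they use

$$
\widehat\psi_{\rm EB}=\frac{\sum_j (v_j+\widehat\tau^2)^{-1}\widehat\psi_j}{\sum_j (v_j+\widehat\tau^2)^{-1}},
\qquad
\widehat\tau^2=\Bigg[\frac{1}{J(J-1)}\sum_{j<k}\big\{(\widehat\psi_j-\widehat\psi_k)^2-v_j-v_k\big\}\Bigg]_+ .
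\tag{1}
$$

The pairwise estimator $\widehat\tau^2$ is adopted there as a closed-form substitute for maximum marginal likelihood. The sandwich accounts for the dependence among the $\widehat\psi_j$, but it treats the weights as fixed. Yet $\widehat\tau^2$ uses the data to select one member of a family of weighted averages, and this family becomes richer as $J$ grows. *What is the largest possible cost of this selection, over all $J$ and all covariance matrices, and does it depend on how $\tau^2$ is estimated?*

Existing results do not settle this. Zeng and Lin (2015) showed that random-effects estimators have non-normal limits for a fixed number of independent studies. Simultaneous inference gives critical values that grow with the dimension or with the length of the family searched (Scheffé, 1953; Davies, 1977; Berk et al., 2013). In the same spirit, Andrews et al. (2025) show that a free choice of moment weights can produce a $t$-statistic as large as the square root of the overidentification statistic.

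Two other works concern selection by a quadratic statistic. Heller et al. (2019) construct conditional, design-specific inference after a quadratic test rejects. De Chaisemartin and D'Haultfœuille (2024) show that, under correct specification, inference remains valid conditionally on passing such a test. Both concern a single threshold. In (1) the full value of the statistic steers the estimator, and we know of no earlier dimension-free bound for that situation.

We make three contributions. *First*, after showing that the nominal sandwich interval can undercover asymptotically, we prove that a Gaussian contrast selected through a nonnegative quadratic form is dominated in square by $\chi^2_3$. Scheffé's constant for dimension three therefore works in every dimension. *Second*, we find the exact order of the worst-case error. Selection costs $5/3$ of a degree of freedom in the tail, and procedure (1) itself attains this order. *Third*, we show that maximum marginal likelihood admits no universal critical value, even when all correlations are nonnegative. The closed-form estimator thus has a guarantee that the likelihood estimator lacks.

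Table 1 summarizes the results. Throughout, $\varphi$ is the standard normal density, $\alpha(z)=P\{|N(0,1)|>z\}$, and $c,C$ are positive absolute constants that may change from line to line. Proofs are in Appendix A, and Appendix B establishes the main analytic estimate.

**Table 1.** Worst-case limiting noncoverage of $\widehat\psi_{\rm EB}\pm z\,\widehat{\rm se}$ under exact identifiability, for $z\ge2$. The worst case is taken over $J$ and the covariance matrix.

| Choice of $\tau^2$ | Arbitrary covariances | Nonnegative covariances | Smallest universal 95% critical value |
|---|---|---|---|
| Fixed in advance | $\alpha(z)$ | $\alpha(z)$ | 1.96 |
| Pairwise estimator | $\asymp z^{5/3}\alpha(z)$ (Thm 3) | $\le Cz\log z\,\alpha(z)$ (Prop. 4) | between 2.26 and 2.80 (Thm 2, Ex. 2) |
| Marginal or restricted likelihood | 1 (Thm 5) | 1 (Thm 5) | none |

## 2. The limit law of the sandwich statistic

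Fix $J\ge2$ and assume the following.

- **(A1)** *Exact identifiability:* $\sqrt n(\widehat\psi_j-\psi^*)_{j\le J}\xrightarrow{d}X\sim N(0,\Sigma)$.
- **(A2)** *Consistent covariance estimation:* $\widehat\Sigma\xrightarrow{p}\Sigma$ with $\widehat\Sigma$ positive semidefinite, and $v_j=\widehat\Sigma_{jj}/n$.
- **(A3)** *Nondegeneracy:* $s_j:=\Sigma_{jj}>0$ for every $j$, and $a(t)^\top\Sigma a(t)>0$ for every $t\ge0$, where $a_j(t)=(s_j+t)^{-1}$.

If $\widehat w$ is the vector of normalized weights in (1), the sandwich standard error is $\widehat{\rm se}=(\widehat w^\top\widehat\Sigma\widehat w/n)^{1/2}$. With bars denoting averages over $j$, put

$$
Z(t)=\frac{a(t)^\top X}{\{a(t)^\top\Sigma a(t)\}^{1/2}},\qquad
S^2=\frac1{J-1}\sum_j(X_j-\bar X)^2,\qquad T=(S^2-\bar s)_+ .
$$

**Proposition 1 (Limit law).** *Under (A1)–(A3),*

$$
\big(n\widehat\tau^2,\ (\widehat\psi_{\rm EB}-\psi^*)/\widehat{\rm se}\big)\xrightarrow{d}\big(T,\ Z(T)\big).
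$$

Each $Z(t)$ is standard normal, but $Z(T)$ need not be. Proposition 5 of GR concludes that estimating $\tau^2$ has no asymptotic effect, by an expansion in $\widehat\tau^2$ that holds the $v_j$ fixed. Since $\widehat\tau^2$ and the $v_j$ are both of order $1/n$, the weights can remain random in the limit. Their consistency result under exact identifiability is unaffected, but the coverage claim fails even for two independent estimators.

**Example 1.** Let $X=(\epsilon g_1,g_2)$, with $g_1,g_2$ independent standard normals, and let $\epsilon\downarrow0$. If $|g_2|<1$, then eventually $T=0$ and $Z(T)\to g_1$. If $|g_2|>1$, then $T$ has a positive limit and $Z(T)\to g_2$. The noncoverage of the nominal 95% interval therefore tends to $0.05\{1+P(|g_2|<1)\}\approx0.084$.

We study the worst case

$$
M(z)=\sup_{J,\Sigma}P\{|Z(T)|>z\},
$$

where $\Sigma$ ranges over covariance matrices satisfying (A3). Every such matrix occurs in a sampling model, for example with the coordinatewise means of Gaussian vectors. By Proposition 1, all limit points of the noncoverage probability lie between $P\{|Z(T)|>z\}$ and $P\{|Z(T)|\ge z\}$. Our upper bounds are continuous in $z$, so they apply to both. For Gaussian estimators with known covariance, they hold at every sample size.

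## 3. A critical value for all designs

Write $X=\Sigma^{1/2}g$ with $g$ standard Gaussian. Then $S^2$ is a nonnegative quadratic form in $g$, and $Z(T)$ is the inner product of $g$ with a unit vector determined by $S^2$. This structure alone limits the cost of selection.

**Theorem 2 (Three degrees of freedom suffice).** *Let $g\sim N(0,I_d)$ and $Q=g^\top Ag$, with $A$ positive semidefinite. For every Borel map $u$ from $\mathbb R$ to the unit sphere of $\mathbb R^d$ and every $z>0$,*

$$
P\{|\langle u(Q),g\rangle|>z\}\le P(\chi_3^2>z^2)=\alpha(z)+2z\varphi(z).
$$

*In particular, $M(z)\le P(\chi^2_3>z^2)$.*

Thus $\widehat\psi_{\rm EB}\pm2.80\,\widehat{\rm se}$ has asymptotic coverage at least 95% in every design, and the uncorrected 95% interval has asymptotic coverage at least 72%. Since $\widehat{\rm se}\le\sum_j\widehat w_j\sqrt{v_j}$, the interval $\widehat\psi_{\rm EB}\pm2.80\sum_j\widehat w_j\sqrt{v_j}$ is also valid. It requires only the marginal standard errors.

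The map $u$ is arbitrary. Theorem 2 therefore covers the DerSimonian–Laird estimator, which is a function of Cochran's statistic. In the Gaussian limit, it also covers an analyst who inspects one prespecified heterogeneity, Hausman or overidentification statistic and then chooses among valid linear estimators by any rule. The rule need not be known in order to compute the interval.

The proof bounds the conditional tails of all fixed contrasts at once. If $g_1$ is the coordinate of $g$ along a leading eigenvector of $A$, it shows that, for fixed unit $u$,

$$
P(|\langle u,g\rangle|>z\mid Q)\le P(g_1^2+\chi_2^2>z^2\mid Q)\quad\text{almost surely},
$$

where $\chi_2^2$ is independent of $g$. The right side does not involve $u$.

## 4. The exact order of the worst-case error

The bound in Theorem 2 is of order $z^2\alpha(z)$. The sharp exponent is smaller.

**Theorem 3 (Five thirds of a degree of freedom).** *For all $z\ge2$:*

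*(i) if $A$ is any symmetric matrix and $g,Q,u$ are otherwise as in Theorem 2, then*
$$
P\{|\langle u(Q),g\rangle|>z\}\le Cz^{5/3}\alpha(z);
$$

*(ii) the pairwise procedure (1) satisfies*
$$
c\,z^{5/3}\alpha(z)\le M(z)\le C\,z^{5/3}\alpha(z).
$$

*The lower bound also holds when $\Sigma$ is restricted to be positive definite.*

Since $z^{5/3}\alpha(z)\asymp z^{2/3}e^{-z^2/2}$, part (ii) says that

$$
M(z)\asymp P(\chi^2_{8/3}>z^2).
$$

As the confidence level tends to one, the square of the smallest universal critical value therefore differs from the corresponding $\chi^2_{8/3}$ quantile by a bounded amount.

The exponent has a simple interpretation. Suppose $A$ has $r$ evenly spaced eigenvalues in $[1,2]$. An excursion of size $z$ in direction $u$ shifts $Q$ by about $z^2u^\top Au$, so $Q$ carries information about the direction. The other coordinates blur this information by about $\sqrt r$. If $u$ lies between adjacent eigenvectors, there is a further blur of about $z/r$. The two balance at $r=z^{2/3}$, where a range of length $z^2$ is resolved to accuracy $z^{1/3}$. This distinguishes about $z^{5/3}$ directions, each contributing about $\alpha(z)$ to the error. Part (i) shows that no spectrum does better.

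To transfer this construction to (1), we show that suitable covariance matrices make the pairwise procedure imitate any selection rule based on $(Q-EQ)_+$ (Lemma 2). The same lemma gives a numerical lower bound.

**Example 2.** Take $d=2$, $Q=g_1^2$ and $z=2.26$. Choose $u=(0,1)$ if $|g_1|\le1$, $u=(1,0)$ if $|g_1|\ge z$, and $u=(|g_1|/z,\sqrt{1-g_1^2/z^2})$ otherwise. Given $g_1$ with $1<|g_1|<z$, the error probability is at least $\frac12\alpha(\sqrt{z^2-g_1^2})$. This also holds for $|g_1|\le1$, because $\alpha(z)>\frac12\alpha(\sqrt{z^2-1})$ at this $z$. Hence

$$
M(2.26)\ge\tfrac12\{\alpha(z)+P(\chi_2^2>z^2)\}>0.05 .
$$

The designs used for the lower bound in Theorem 3 may have negative correlations. Estimators sharing a sample are often positively correlated, and in that case the exponent drops.

**Proposition 4 (Nonnegative covariances).** *If $\Sigma$ satisfies (A3) and all its entries are nonnegative, then $P\{|Z(T)|>z\}\le Cz\log z\,\alpha(z)$ for all $z\ge2$.*

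## 5. Maximum marginal likelihood

Now let $\widehat\tau^2$ be a global maximizer of the marginal likelihood under working independence. On the scale of Section 2, it minimizes over $t\ge0$ the criterion

$$
\mathcal D(t)=\sum_j\log(s_j+t)+\min_\psi\sum_j\frac{(X_j-\psi)^2}{s_j+t}.
$$

Restricted maximum likelihood adds $\log W(t)$, where $W(t)=\sum_j(s_j+t)^{-1}$.

**Theorem 5 (No universal critical value).** *For every $z>0$ and $\epsilon>0$, there are $J$ and a positive definite $\Sigma$ with nonnegative entries such that, under (A1)–(A2), the interval based on maximum marginal likelihood satisfies*

$$
\limsup_{n\to\infty}P\big(|\widehat\psi_{\rm EB}-\psi^*|\le z\,\widehat{\rm se}\big)\le\epsilon .
$$

*The same statement holds for restricted maximum likelihood.*

In these designs every functional is valid and the covariance is estimated consistently. The failure arises because $\mathcal D(t)$ involves a different quadratic form at each $t$. A large block of strongly correlated, imprecise estimators can create a new mode of the likelihood. In our construction, that mode wins precisely when the block's standardized error exceeds $z$, and the block then determines the studentized statistic. Each additional block gives another chance to fail.

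## 6. Discussion

Under exact identifiability, estimating $\tau^2$ can affect coverage to first order, and the size of the effect depends on the estimator. A moment estimator acts through one quadratic form, which bounds the effect uniformly over designs. The likelihood estimator has no such bound. When $\widehat\Sigma$ is available, simulating $Z(T)$ gives a design-specific critical value for the pairwise procedure. Theorem 2 shows that at the 95% level this value never exceeds 2.80.

These are worst-case results. The constructions in Theorems 3 and 5 use many estimators with very unequal variances, and we do not suggest that they are typical. The guarantees also require (A1), so they do not protect against identification bias.

Several questions remain open. We have located the best universal 95% constant only within $(2.26,2.80)$, and we do not claim that Proposition 4 is sharp. The Paule–Mandel estimator uses a monotone family of quadratic forms and is covered by neither our positive nor our negative results.

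# Appendix

## A. Proofs of main results

**Proof of Proposition 1.** The pair in the statement is the value at $(\sqrt n(\widehat\psi_j-\psi^*)_j,\widehat\Sigma)$ of the map $(X,\Sigma)\mapsto(T,Z(T))$. By (A3), this map is continuous at $(X,\Sigma)$ for every $X$. Apply the continuous mapping theorem. ∎

For a fixed unit vector $u$, write $Y=\langle u,g\rangle$ and define the measure

$$
\mu_u(B)=P(Q\in B,\ |Y|>z).
$$

The following reduction is the envelope argument underlying maximal leakage (Issa et al., 2020).

**Lemma 1.** *Suppose $\mu^*$ is a measure with $\mu_u\le\mu^*$ for all $u$ in a dense subset of the sphere. Then $P\{Q\in B,\ |\langle u(Q),g\rangle|>z\}\le\mu^*(B)$ for every Borel map $u(\cdot)$ and Borel set $B$.*

*Proof.* If $u(\cdot)$ takes finitely many values, all in the dense subset, sum the inequality over its level sets. Any Borel map into the sphere is a uniform limit of such maps. Since the inequality defining the event is strict, Fatou's lemma gives the result. ∎

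We also use the following decomposition. Complete $u$ to an orthonormal basis that diagonalizes the compression of $A$ to $u^\perp$. Then

$$
Q=mY^2+2Y\sum_jc_jh_j+\sum_j\rho_jh_j^2,
\tag{2}
$$

where $Y,h_1,h_2,\dots$ are independent standard normals, $m=u^\top Au$, and $\sum_jc_j^2=|Au|^2-m^2$. Let $\lambda_l$ be the eigenvalues of $A$ and $u_l$ the coordinates of $u$ in an eigenbasis. Put

$$
D(\theta)=m\theta-\sum_j\frac{c_j^2\theta^2}{1+\theta\rho_j}.
$$

The Schur complement formulas give the rational identities

$$
\sum_l\frac{u_l^2}{1+\theta\lambda_l}=\frac1{1+D(\theta)},\qquad
\prod_l(1+\theta\lambda_l)=\{1+D(\theta)\}\prod_j(1+\theta\rho_j).
\tag{3}
$$

**Proof of Theorem 2.** The case $A=0$ is trivial. Otherwise, rescale so that the largest eigenvalue is $\lambda_1=1$, and fix $u$ with $Au\ne0$. Such vectors are dense.

Define the transform of a measure $k$ on $[0,\infty)$ as $\int e^{-\theta t/2}k(dt)$, $\theta>0$. We use the following standard facts (Schilling et al., 2012, Chapters 1 and 3). A function is completely monotone (CM) if and only if it is the transform of a nonnegative measure, and this measure is unique. Sums, products and mixtures of CM functions are CM. A Bernstein function is a nonnegative function with CM derivative. If $f$ is CM and $h$ is a positive Bernstein function, then $f\circ h$ is CM.

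*Step 1: three Bernstein functions.* Since $A$ is positive semidefinite, $\rho_j\ge0$, $c_j=0$ whenever $\rho_j=0$, and $m_0:=m-\sum_{\rho_j>0}c_j^2/\rho_j\ge0$. Moreover,

$$
\frac{D(\theta)}\theta=m_0+\sum_{\rho_j>0}\frac{c_j^2/\rho_j}{1+\theta\rho_j}.
$$

The coefficients on the right are nonnegative and sum to $m>0$. Hence $D$ is a positive Bernstein function.

The same display shows that $D(\theta)/(m\theta)$ has the form of the first sum in (3), for another unit vector and another positive semidefinite matrix. By what we just proved, its reciprocal is Bernstein. Thus $\theta/D(\theta)$ is Bernstein.

Finally, $(1+\theta)/\{1+D(\theta)\}$ is Bernstein, since by (3) its derivative is $\sum_lu_l^2(1-\lambda_l)/(1+\theta\lambda_l)^2$.

*Step 2: two CM functions.* Craig's (1991) formula is $\alpha(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\omega)}d\omega$. Substituting $y=z^2/\sin^2\omega$ gives

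$$
\alpha(z\sqrt{1+x})=\int_{z^2}^\infty e^{-xy/2}\kappa(y)\,dy,\qquad
\kappa(y)=\frac{z\,e^{-y/2}}{\pi y\sqrt{y-z^2}}.
$$

So $x\mapsto\alpha(z\sqrt{1+x})$ is CM. For $t>z^2$,

$$
\int_{z^2}^t\frac{\kappa(y)\,dy}{\sqrt{2\pi(t-y)}}
\le\frac{z\varphi(z)}\pi\int_{z^2}^t\frac{dy}{y\sqrt{(y-z^2)(t-y)}}=\frac{\varphi(z)}{\sqrt t}.
$$

The density $(2\pi t)^{-1/2}$ has transform $x^{-1/2}$. Taking transforms in the last inequality therefore shows that

$$
G(x)=x^{-1/2}\big\{e^{-z^2/2}-\alpha(z\sqrt{1+x})\big\}
$$

is CM.

*Step 3: a common dominating measure.* Tilting the law of $g$ by $e^{-\theta Q/2}$ makes $Y$ centered normal with variance $1/(1+D)$, by (3). Hence $\mu_u$ has transform

$$
K(\theta)\prod_{l\ge2}(1+\theta\lambda_l)^{-1/2},\qquad K(\theta)=(1+\theta)^{-1/2}\alpha\big(z\sqrt{1+D(\theta)}\big).
$$

By Steps 1 and 2, $K$ is the transform of a nonnegative measure $k_u$. Thus $\mu_u=k_u*\Lambda$, where $\Lambda$ is the law of $\sum_{l\ge2}\lambda_lg_l^2$. Now observe that

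$$
(1+\theta)^{-1/2}-K=\Big(\frac{1+\theta}{1+D}\Big)^{-1/2}\;2\int_0^z\varphi(y)e^{-y^2D/2}\,dy
$$

and

$$
e^{-z^2/2}\theta^{-1/2}-K=\Big(\frac\theta D\Big)^{-1/2}G(D)+\big\{\theta^{-1/2}-(1+\theta)^{-1/2}\big\}\,\alpha(z\sqrt{1+D}).
$$

The expression in braces is the transform of $(2\pi t)^{-1/2}(1-e^{-t/2})$. Both right sides are therefore CM by Steps 1 and 2. The first identity gives $k_u(dt)\le\varphi(\sqrt t)t^{-1/2}dt$, and the second gives $k_u(dt)\le\varphi(z)t^{-1/2}dt$. Consequently

$$
\mu_u\le k^**\Lambda,\qquad k^*(dt)=\varphi\big(\max\{z,\sqrt t\}\big)\,t^{-1/2}dt .
$$

The measure $k^**\Lambda$ does not depend on $u$. It equals $B\mapsto P(Q\in B,\ g_1^2+\chi_2^2>z^2)$, and its mass is $2z\varphi(z)+\alpha(z)$. Lemma 1 completes the proof. ∎

**Lemma 2 (Realizing a selection rule).** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be positive semidefinite and $T_A=(Q-\operatorname{tr}A)_+$. For every Borel map $u$ from $[0,\infty)$ to the unit sphere,*

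$$
M(z)\ge P\{|\langle u(T_A),g\rangle|>z\}.
$$

*This remains true if $M$ is defined using only positive definite $\Sigma$.*

*Proof.* By partial fractions, the closed linear span of the functions $(\sigma^2+t)^{-1}$, $\sigma>0$, is a subalgebra of $C_0[0,\infty)$. By the Stone–Weierstrass theorem it is the whole space. The span is therefore dense in $L^1$ of the law of $T_A$. Thus $u(T_A)$ is an almost sure limit of variables $p(T_A)$, where

$$
p(t)=\sum_{k=1}^K\frac{y_k}{\sigma_k^2+t},\qquad y_k\in\mathbb R^d\setminus\{0\}.
$$

By Fatou's lemma, it suffices to prove $M(z)\ge P\{|\langle p(T_A),g\rangle|>z|p(T_A)|\}$ for each such $p$.

For large $N$, let $X$ consist of the following coordinates:

1. $N$ independent standard normals, independent of $g$;
2. the variable $\sqrt{N\lambda_l}\,g_l$ for each $l$ with $\lambda_l>0$;
3. for each $k$, a group of $\lfloor N^{2/3}|y_k|/\sigma_k\rfloor$ variables of the form
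$$
\sigma_k\big\{\sqrt{1-1/N}\,\langle y_k,g\rangle/|y_k|+N^{-1/2}e\big\},
$$
each with its own independent standard normal $e$.

The covariance matrix is positive definite. As $N\to\infty$, we have $J/N\to1$ and $\bar s\to1+\operatorname{tr}A$. In probability, $\bar X\to0$ and $J^{-1}\sum_jX_j^2\to1+Q$. Hence $T\to T_A$ in probability.

The first two groups contribute $O_p(N^{1/2})$ to $a(t)^\top X$ and $O(N^{1/2})$ to its standard deviation, uniformly in $t\ge0$. The third group then gives, uniformly in $t$,

$$
N^{-2/3}a(t)^\top X\xrightarrow{p}\langle p(t),g\rangle,\qquad
N^{-2/3}\{a(t)^\top\Sigma a(t)\}^{1/2}\to|p(t)| .
$$

Continuity of $p$ and the portmanteau theorem finish the proof. ∎

**Proof of Theorem 3.** Part (i) is trivial for $A=0$. Otherwise it follows, after rescaling, from Lemma 1 and Lemma 3 of Appendix B. It implies the upper bound in (ii).

For the lower bound, let $r=\lceil z^{2/3}\rceil$ and $A=\operatorname{diag}(r,r+1,\dots,2r)$. For each $m\in[r,2r]$, choose a unit vector $u_m$ supported on two adjacent coordinates with $u_m^\top Au_m=m$. In (2) we then have

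$$
\sum_jc_j^2\le\tfrac14,\qquad \sum_j\rho_j=\operatorname{tr}A-m,\qquad \sum_j\rho_j^2\le4r^2(r+1),
$$

and

$$
Q-\operatorname{tr}A-mz^2=m(Y^2-z^2-1)+2Y\sum_jc_jh_j+\sum_j\rho_j(h_j^2-1).
$$

Given $|Y|>z$, the variable $Y^2-z^2$ has density proportional to $(z^2+x)^{-1/2}e^{-x/2}$ on $x>0$. It is therefore stochastically smaller than an exponential variable with mean 2. The three terms on the right are conditionally orthogonal, so the conditional second moment of their sum is at most

$$
36r^2+z^2+2+8r^2(r+1)\le C_1^2z^2
$$

for an absolute constant $C_1$. Chebyshev's inequality gives

$$
P\big\{|Q-\operatorname{tr}A-mz^2|<2C_1z,\ |\langle u_m,g\rangle|>z\big\}\ge\tfrac34\alpha(z).
$$

Take $m_k=r+4C_1k/z$ for integers $1\le k\le rz/(4C_1)$. The open intervals with centers $m_kz^2$ and radius $2C_1z$ are disjoint subsets of $(0,\infty)$. Let $u(t)=u_{m_k}$ on the $k$th interval, and let $u$ be constant elsewhere. Lemma 2 gives

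$$
M(z)\ge\tfrac34\big\lfloor z^{5/3}/(4C_1)\big\rfloor\,\alpha(z).
$$

Also $M(z)\ge\alpha(z)$, by taking $\Sigma=I$. Together these prove the lower bound. ∎

**Proof of Proposition 4.** Write $X_j=\langle x_j,g\rangle$ and $S^2=g^\top Ag$. If $A=0$, then $T=0$ and the result is immediate. Otherwise, rescale $\Sigma$ so that $\operatorname{tr}A^2=1$. Nonnegativity of the covariances gives $\operatorname{tr}A=ES^2\le\bar s$. For $p(t)=\sum_jx_j/(s_j+t)$, it also gives

$$
|p'(t)|^2=\sum_{j,k}\frac{\Sigma_{jk}}{(s_j+t)^2(s_k+t)^2}\le\frac{|p(t)|^2}{t^2}.
$$

Thus $Z(t)=\langle u(t),g\rangle$, where $u=p/|p|$ satisfies $|u'(t)|\le1/t$. Split the event $\{|Z(T)|>z\}$ into four parts.

- On $\{T=0\}$, its probability is at most $\alpha(z)$.
- On $\{0<T\le z^{-8}\}$, its probability is at most $C\alpha(z)$, by Lemmas 1 and 3.
- On $\{z^{-8}<T\le3z^2\}$, use the upcrossing bound (Davies, 1977). For a smooth spherical curve of length $\ell$, it states that $P\{\sup_t|\langle u(t),g\rangle|>z\}\le\alpha(z)+\ell e^{-z^2/2}/\pi$. Here $\ell\le\log(3z^{10})$.
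- On $\{T>3z^2\}$, use Lemma 1 of Laurent and Massart (2000). For positive semidefinite $A$ with $\operatorname{tr}A^2=1$, it gives $P(g^\top Ag-\operatorname{tr}A\ge2\sqrt x+2x)\le e^{-x}$. Taking $x=z^2$ bounds this part by $e^{-z^2}$.

Since $e^{-z^2/2}\le Cz\alpha(z)$, the sum is at most $Cz\log z\,\alpha(z)$. ∎

**Proof of Theorem 5.** Among pairs $(X,\Sigma)$ with $\Sigma$ positive semidefinite and of positive diagonal, let $\mathcal O$ be the set on which every minimizer $t$ of $\mathcal D$ satisfies

$$
|a(t)^\top X|>z\{a(t)^\top\Sigma a(t)\}^{1/2}.
$$

This set is open. Indeed, along a convergent sequence of pairs the minimizers stay bounded, because $\mathcal D(t)\ge J\log t$, and their limit points minimize the limiting criterion.

Put $q(\Sigma)=P\{(X,\Sigma)\in\mathcal O\}$. The portmanteau theorem shows that the lower limit of the noncoverage probability is at least $q(\Sigma)$. It also gives $\liminf_{\delta\downarrow0}q(\Sigma+\delta I)\ge q(\Sigma)$. It therefore suffices to prove that $q^*:=\sup q(\Sigma)$ equals one, where the supremum is over possibly singular covariance matrices with nonnegative entries and positive diagonal.

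Fix such a $\Sigma$, of size $J$. Append to $X$ a block of $N$ copies of $\sqrt Vg_0$, where $g_0$ is an independent standard normal and $V=e^{z^2N/J}$. Denote the new objects by $\Sigma_N,\mathcal D_N,Z_N$. We fix $(X,g_0)$ and let $N\to\infty$. Implied constants may depend on $(X,g_0,\Sigma,z)$.

The old weighted mean $\psi(t)=a(t)^\top X/W(t)$ is bounded in $t$. Also $\mathcal D(t)=J\log(1+t)+O(1)$ and $1/W(t)\asymp1+t$. Minimizing over the common mean gives

$$
\mathcal D_N(t)=\mathcal D(t)+N\log(V+t)+\frac{\{\sqrt Vg_0-\psi(t)\}^2}{1/W(t)+(V+t)/N}.
$$

Put $x(t)=N/\{VW(t)\}+t/V$, so that $x(t)\asymp N(1+t)/V$. Uniformly in $t\ge0$,

$$
\mathcal D_N(t)-N\log V-Ng_0^2=\mathcal D(t)+N\log(1+t/V)-Ng_0^2\frac{x(t)}{1+x(t)}+o(1).
\tag{4}
$$

Let $t_N=V/N^3$. On $[0,t_N]$, the right side of (4) is $\mathcal D(t)+o(1)$ uniformly. On $(t_N,\infty)$, it is at least $(z^2-g_0^2)N-O(\log N)$.

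*Case $|g_0|<z$.* The last bound tends to $+\infty$. The minimizers of $\mathcal D_N$ are therefore bounded, and their limit points minimize $\mathcal D$. Since $N/\sqrt V\to0$, we have $Z_N\to Z$ uniformly on bounded sets. If the old pair belongs to $\mathcal O$, the new pair eventually does too.

*Case $|g_0|>z$.* At $t=V/\sqrt N$, the right side of (4) is at most $(z^2-g_0^2)N+O(\sqrt N)$, which tends to $-\infty$. Eventually every minimizer exceeds $t_N$. For $t>t_N$,

$$
Z_N(t)=\frac{t\,a(t)^\top X+\omega g_0}{\{t^2a(t)^\top\Sigma a(t)+\omega^2\}^{1/2}},\qquad
\omega=\frac{N\sqrt V\,t}{V+t}\ge\frac{N\sqrt V}{1+N^3}\to\infty .
$$

Since $t\,a(t)$ is bounded, $Z_N(t)\to g_0$ uniformly on this range. The new pair eventually belongs to $\mathcal O$.

By Fatou's lemma and independence,

$$
\liminf_Nq(\Sigma_N)\ge\alpha(z)+\{1-\alpha(z)\}q(\Sigma).
$$

Hence $q^*\ge\alpha(z)+\{1-\alpha(z)\}q^*$, which forces $q^*=1$.

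For restricted likelihood, the old criterion is $(J-1)\log(1+t)+O(1)$, locally uniformly in $(X,\Sigma)$, and we take $V=e^{z^2N/(J-1)}$. Formula (4) acquires the extra term $\log[1+N/\{(V+t)W(t)\}]$. This term is uniformly $o(1)$ on $[0,t_N]$ and lies between $0$ and $O(\log N)$ everywhere. Both cases go through unchanged. ∎

## B. An envelope inequality for Gaussian quadratic forms

**Lemma 3.** *Let $A$ be symmetric with $\sum_l\lambda_l^2=1$, and let $z\ge2$. There is a function $\Gamma\ge0$ such that $\mu_u(dt)\le\alpha(z)\Gamma(t)\,dt$ for every unit vector $u$, and*

$$
\int_{\mathbb R}\Gamma\le Cz^{5/3},\qquad \int_I\Gamma\le C\quad\text{for every interval $I$ of length at most }z^{-8}.
$$

*Proof.* We smooth the cutoff $|Y|>z$, split the resulting law into frequency bands, and bound each band by a function that does not depend on $u$.

*Step 1: smoothing.* Put $L=z^2/2-1\ge1$. For $w>L+1$, the density of $Y^2/2$ satisfies

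$$
(\pi w)^{-1/2}e^{-w}\le C\alpha(z)\,(w-L)^{3/2}e^{-(w-L)}.
$$

The conditional law of (2) given $Y$ depends only on $Y^2$. Hence $\mu_u\le C\alpha(z)\nu_u$, where $\nu_u$ is the law of (2) when $Y^2/2$ is replaced by $L$ plus a Gamma$(5/2,1)$ variable. It suffices to bound $\nu_u$.

For real $x$, let $\Delta(x)=D(-ix)$ and $F(x)=\prod_l(1-ix\lambda_l)^{-1/2}$. Gaussian integration in (2), followed by (3), gives

$$
E(e^{ixQ/2}\mid Y)=F(x)\{1+\Delta(x)\}^{1/2}e^{-Y^2\Delta(x)/2},
$$

with roots defined by continuity from $x=0$. Integrating over the shifted gamma law yields

$$
\widehat\nu_u(x):=\int e^{ixt/2}\nu_u(dt)=F(x)\{1+\Delta(x)\}^{-2}e^{-L\Delta(x)}.
\tag{5}
$$

Fix a smooth even function $\zeta_0$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\zeta(x)=\zeta_0(x)-\zeta_0(2x)$. For $b\in\{2^k/L:k\ge1\}$, define

$$
f_{u,b}(t)=\frac1{4\pi}\int e^{-ixt/2}\,\widehat\nu_u(x)\zeta(x/b)\,dx.
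$$

Define $f_{u,0}$ in the same way with the multiplier $\zeta_0(Lx)$. The multipliers telescope, so $f_{u,0}+\sum_bf_{u,b}=\nu_u$ in the sense of distributions.

*Step 2: one frequency band.* Set

$$
R(x)=\operatorname{Re}\Delta(x)=\sum_j\frac{c_j^2x^2}{1+x^2\rho_j^2},\qquad H(x)=\sum_l\frac{x^2\lambda_l^2}{1+x^2\lambda_l^2}.
$$

Differentiation gives $x\Delta'-\Delta=\sum_jc_j^2x^2(1-ix\rho_j)^{-2}$ and $\Delta''=2\sum_jc_j^2(1-ix\rho_j)^{-3}$. Differentiating $\log F$ as well, we obtain

$$
|x\Delta'-\Delta|\le R,\quad |x^2\Delta''|\le2R,\quad x(\log|F|)'=-\tfrac12H,\quad |x^2(\log F)''|\le\tfrac12H .
\tag{6}
$$

Fix $b$, and write

$$
R_b=R(b),\qquad H_b=H(b),\qquad \Delta(b)=R_b-i\vartheta,\qquad \eta=b\operatorname{Im}(\log F)'(b).
$$

Neither $H_b$ nor $\eta$ depends on $u$. On $[b/2,2b]$, the functions $R$ and $H$ are within a factor four of $R_b$ and $H_b$. Let $\|h\|_b=\max_{0\le k\le2}\sup_{[b/2,2b]}b^k|h^{(k)}|$. We bound the three factors of (5) in this norm.

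First, put $\mathcal E(x)=\Delta(x)+i\vartheta x/b$. By (6), $|b\mathcal E'(b)|\le2R_b$, and $b^2|\mathcal E''|\le CR_b$ on the band. Since $\operatorname{Re}\mathcal E\ge R_b/4$ there,

$$
\|e^{-L\mathcal E}\|_b\le C(1+LR_b)^2e^{-LR_b/4}\le \frac{C}{1+LR_b}.
$$

Second, (6) and $\operatorname{Re}\Delta\ge0$ show that $|x\Delta'|$ and $|x^2\Delta''|$ are at most $2|1+\Delta|$. Thus $|1+\Delta(x)|\ge|1+\Delta(b)|/4$ on the band, and

$$
\|(1+\Delta)^{-2}\|_b\le\frac C{1+\vartheta^2}.
$$

Third, by (6) and because $|F|$ decreases on $(0,\infty)$,

$$
\|F(x)e^{-i\eta x/b}\|_b\le CB_b,\qquad B_b:=(1+H_b)^2|F(b/2)|.
$$

Integrate by parts twice over the positive frequencies. The negative frequencies contribute the complex conjugate. With $y=(bt/2-\eta)/L$, this gives

$$
|f_{u,b}(t)|\le\frac{CbB_b}{(1+LR_b)(1+\vartheta^2)\{1+L^2(y-\vartheta)^2\}}.
\tag{7}
$$

*Step 3: removing the dependence on $u$.* We show that small $R_b$ forces $\vartheta$ to be near one of the numbers $b\lambda_l$. Let $\omega_l=(1-ib\lambda_l)^{-1}$ and $\omega=\sum_lu_l^2\omega_l$. By (3), $\omega=1/\{1+\Delta(b)\}$. Since $|\omega_l|^2=\operatorname{Re}\omega_l$,

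$$
\sum_lu_l^2\,|\omega_l/\omega-1|^2=\frac{\operatorname{Re}\omega-|\omega|^2}{|\omega|^2}=R_b .
$$

Some $l$ therefore satisfies $|\Delta(b)+ib\lambda_l|^2\le R_b(1+b^2\lambda_l^2)$. Taking imaginary parts gives $(\vartheta-b\lambda_l)^2\le R_b(1+b^2\lambda_l^2)$.

Put $\beta_l=\arctan(b\lambda_l)$ and $\delta(y)=\min_l|\sin(\arctan y-\beta_l)|$. The function $\delta$ is bounded by one and is 1-Lipschitz. We have just shown that $\delta(\vartheta)^2\le R_b$. Writing $e=|y-\vartheta|$, we get

$$
1+L\delta(y)^2\le2(1+LR_b)(1+L\min\{e^2,1\}),\qquad 1+y^2\le2(1+\vartheta^2)(1+e^2).
$$

Also $(1+e^2)(1+L\min\{e^2,1\})\le4(1+L^2e^2)$. Hence (7) implies

$$
|f_{u,b}(t)|\le\Gamma_b(t):=\frac{CbB_b}{(1+y^2)\{1+L\delta(y)^2\}},
$$

and $\Gamma_b$ does not depend on $u$.

*Step 4: integrating the envelope.* Substituting $y=\tan\beta$ gives

$$
\int\Gamma_b= CB_bL\int_{-\pi/2}^{\pi/2}\frac{d\beta}{1+L\min_l\sin^2(\beta-\beta_l)}.
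$$

Fix $\epsilon>0$. Since $\sum_l\sin^2\beta_l=H_b$, at most $H_b/\epsilon^2$ indices have $|\sin\beta_l|>\epsilon$. Each contributes at most $\pi L^{-1/2}$ to the integral. All other indices satisfy $|\sin(\beta-\beta_l)|\ge|\sin\beta|-\epsilon$, so together they contribute at most $C(\epsilon+L^{-1/2})$. Taking $\epsilon=H_b^{1/3}L^{-1/6}$ yields

$$
\int\Gamma_b\le CB_b\big(H_b^{1/3}L^{5/6}+L^{1/2}\big).
\tag{8}
$$

*Step 5: summing the bands.* For $b\le1$, we have $H_b\le b^2$ and $B_b\le4$. By (8), these bands contribute at most $C\{L^{5/6}+L^{1/2}\log(2L)\}\le CL^{5/6}$.

For $b>1$, note that $|F(x)|=\prod_l(1+x^2\lambda_l^2)^{-1/4}$ is bounded both by $(1+x^2)^{-1/4}$ and by $e^{-H(x)/4}$. Their geometric mean gives $|F(b/2)|\le Cb^{-1/4}e^{-H_b/32}$. Thus $B_b\le C$ and

$$
\int\Gamma_b\le Cb^{-1/4}L^{5/6}.
\tag{9}
$$

These bounds also sum to at most $CL^{5/6}$.

It remains to bound $f_{u,0}$. Since $|m|\le1$ and $\sum_jc_j^2\le1$, we have $|\Delta''|\le2$ and $|\Delta'|\le5$ on $|x|\le2/L$. The function $F(x)e^{-ix\operatorname{tr}A/2}$ is the characteristic function of a centered variable with variance $1/2$, so its first two derivatives are bounded. The $k$th derivative of $e^{-ix\operatorname{tr}A/2}\widehat\nu_u(x)\zeta_0(Lx)$ is therefore at most $CL^k$ in modulus for $k\le2$. Integration by parts gives

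$$
|f_{u,0}(t)|\le\Gamma_0(t):=\frac{C/L}{1+(t-\operatorname{tr}A)^2/L^2},\qquad\int\Gamma_0\le C.
$$

Testing against nonnegative smooth functions of compact support now shows that $\nu_u(dt)\le\{\Gamma_0(t)+\sum_b\Gamma_b(t)\}\,dt$. Let $\Gamma$ be this envelope multiplied by the constant of Step 1. Then $\int\Gamma\le CL^{5/6}\le Cz^{5/3}$.

Finally, let $|I|\le z^{-8}\le L^{-4}$. Since $\Gamma_b\le Cb$, the bands with $b\le L^4$ contribute at most $CL^4|I|\le C$ to $\int_I\Gamma$. By (9), the remaining bands contribute at most $CL^{-1}L^{5/6}\le C$, and $\Gamma_0$ contributes at most $C$. ∎
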